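\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dl}{\dot\ell}

\begin{document}

\title{Learning the most powerful transformation of a trait from a Gaussian polygenic background}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Traits are routinely transformed before genetic association testing, and the usual transformations are optimal only under assumptions on how genes act on the trait. We determine when such assumptions can be dropped. In our model, unrelated individuals have a trait that depends on an additive genetic liability through an unknown conditional distribution. This distribution satisfies a Fisher information bound and makes a given dichotomization of the trait heritable. The $M$ background genotypes are independent normal variables, and their effects $\theta_j$ are exchangeable, sign-symmetric and of unit total variance. Let $n_*$ solve $\sum_j(e^{n_*\theta_j^2}-1)=\sqrt M$, and let $n$ be the sample size. If $n/n_*\to\infty$, one data-driven transformation has full Pitman efficiency relative to the best conditionally valid test that knows both the conditional distribution and the genetic architecture. If $n/n_*$ stays bounded, the worst-case efficiency of every test is zero. In particular, $n\gg\sqrt M$ always suffices, even when the liability cannot be predicted at all. The transformation is found by score matching with respect to a polygenic score. Above the threshold, a version that runs in nearly linear time is asymptotically at least as powerful as every fixed transformation of the trait. The fully efficient version is expensive in general, and we give three settings in which polynomial time suffices.
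\end{abstract}

\noindent\textbf{Keywords:} Adaptive testing; Heritability; Polygenic score; Score matching; Single-index model.

\section{Introduction}

Transforming a response before fitting a linear model is an old practice \citep{box}. In genetic association studies the default choice is the rank-based inverse normal transformation, or INT \citep{mccaw}. \citet{liuwang} argued that at biobank scale the choice should be governed by power against weak signals and by computational cost. Their locally powerful transformation (LPT) is the logarithmic derivative of the residual density, estimated once and reused for every gene. Its optimality belongs to the theory of adaptive inference \citep{hajek,bickel}, which shows that ignorance of the error density costs nothing.

That theory presumes that a variant shifts every individual by the same amount, on the scale on which the trait happens to be recorded. The presumption matters. Take a standard lognormal trait on which genes act multiplicatively. Relative to INT, the efficiency of LPT is $0.18$, while that of the untransformed trait is $0.58$ (Section~\ref{sec:why}). \citet{liuwang} end with two open directions, genotype-dependent variances and mixed models. Both lead to a broader question. What is the most powerful transformation when the trait has a polygenic background and the way in which genes act on it is unknown, and when can that transformation be learned?

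The distribution of the trait cannot answer this question, but the rest of the genome can. Many variants act through the same liability, and together they reveal how the trait responds to it. We make this precise in a single-index model with an unknown response law, normal background genotypes and exchangeable effects. Throughout, the significance level is fixed, the alternatives are local, and competing tests must keep their level conditionally on the traits and the background. We obtain three results.

First, we bound the power of an oracle that knows the response law and the genetic architecture, and may use all the genotypes in any way. The bound depends on the background only through the accuracy of the best polygenic score.

Second, we find an explicit sample size $n_*\le\sqrt M$ that separates two regimes. When $n/n_*\to\infty$, a single transformation matches the oracle, up to a vanishing fraction of the sample, for every response law that satisfies Condition~\ref{con:f}. When $n/n_*$ is bounded, every test is almost powerless under some smooth monotone response law for which the oracle has power close to one. There is no restriction on $n/M$ or on sparsity.

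Third, the only costly step is polygenic prediction. Above the threshold, the method converts the accuracy of any supplied polygenic score into the corresponding power, and a nearly linear-time version is already as good as the best fixed transformation of the trait.

Several parts of the argument have precedents. Maximizing heritability was proposed for linear combinations of traits by \citet{ott}, and \citet{fusi} fit a parametric monotone transformation within a Gaussian mixed model. A recent quantile rank-score test \citep{mqrs} guards against an unknown effect pattern by minimizing the worst-case loss of power, whereas we learn the pattern from other variants. The identity behind our estimator combines inverse regression \citep{li} with score matching \citep{hyvarinen}, which \citet{feng} use for additive errors.

Adjusting once for a polygenic predictor is standard \citep{loh}, and the power of tests of this form has been studied by \citet{katsevich} and \citet{wangjanson}. For a known response law and $n$ proportional to $M$, optimal prediction is characterized by \citet{barbier}, where our function $J$ appears in the state evolution. In that regime, \citet{kamilov} learn parametric response laws and \citet{sawaya} estimate an unknown link. For effects of equal size, $n_*$ is the familiar detection rate \citep{ingster,collier}, and \citet{kong} showed that explained variance can be estimated from about $\sqrt M$ observations. To our knowledge, no earlier result attains the oracle power under a nonparametric response law in high dimensions, or determines the sample size needed to do so.

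Section~\ref{sec:back} sets out the model and the tests. Section~\ref{sec:method} presents the transformation and the main theorems, and Section~\ref{sec:disc} discusses their limitations. All proofs are in the supplementary materials that follow the discussion.

\section{Background}\label{sec:back}

\subsection{The model and notations}

For each of $n$ individuals we observe a trait $y_i$ in a Euclidean space, the centered genotypes $g_i\in\mathbb R^p$ of the gene under test, and standardized background genotypes $x_i\in\mathbb R^M$. The background effects form a vector $\theta$ that is independent of all genotypes. Given $\theta$, the individuals are i.i.d.\ and
\begin{equation}\label{eq:model}
y_i\mid x_i,g_i,\theta\ \sim\ f\bigl(\cdot\mid u_i+g_i^\top b/\sqrt n\bigr),\qquad u_i=x_i^\top\theta .
\end{equation}
We call $u_i$ the liability, $f$ the response law, and the distribution of $\theta$ the architecture. The null hypothesis is $b=0$. As $n$ grows, $f$, $b$ and the law of $g_i$ are fixed, while $M$ and the architecture may change. Unless a subscript $b$ is shown, probabilities and expectations refer to the null.

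\begin{condition}\label{con:f}
(1) Each $f(\cdot\mid u)$ is a density with respect to a $\sigma$-finite measure $\nu$, and $u\mapsto f(y\mid u)^{1/2}$ is locally absolutely continuous for every $y$. The score $\dl(y,u)=\partial_u\log f(y\mid u)$ satisfies $E(\dl^2\mid u)\le Ce^{C|u|}$ for some $C$.

\noindent(2) For a known function $\chi$ with values $\pm1$, we have $\kappa=E\{u\chi(y)\}>0$ when $u\sim N(0,1)$.
\end{condition}

\begin{condition}\label{con:x}
(1) $x_i\sim N(0,I_M)$. The vector $g_i$ is bounded and independent of $x_i$, with mean zero and positive definite covariance $\Sigma$.

\noindent(2) $|\theta|=1$, and the law of $\theta$ is invariant under permutations and sign changes of its coordinates.
\end{condition}

Condition~\ref{con:f}(1) covers $y=H(\sigma u+\epsilon)$ for any strictly increasing $H$ and any error with finite Fisher information. It also allows liability-dependent variances, binary traits and counts. Covariates that are independent of the genotypes, such as age, can be appended to $y$ and may interact with the liability. Part (2) says that some given split of the trait is heritable, and it fixes the sign of the liability.

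Condition~\ref{con:x}(2) includes any list of effect sizes placed at random positions with random signs. It also includes the uniform law on the sphere, which we call the infinitesimal architecture. The analyst knows neither $f$, nor $\nu$, nor the architecture.

\subsection{Test statistics}

Let $D_N=(x_i,y_i)_{i\le N}$. A transformation is a vector $(T_1,\dots,T_n)$ computed from $D_n$, possibly with external randomization. It does not involve the tested genotypes, so one computation serves all genes outside the background. Put
\[
U=n^{-1/2}\sum_{i=1}^n g_iT_i .
\]
The linear test with weights $w$ rejects when $w^\top U>z_\alpha(w^\top\Sigma w)^{1/2}$, where $z_\alpha=\Phi^{-1}(1-\alpha)$. Equal weights give the Burden test, and $|U|^2$ is the SKAT statistic \citep{wu}.

A test $\varphi$ that uses the first $N$ individuals is \emph{valid} if $E(\varphi\mid D_N)\le\alpha+o_P(1)$. A transformation has \emph{slope} $\lambda_n$, which may be random, if for every $b$ and every convex set $\mathcal C$,
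\[
P_b(U\in\mathcal C)-E\bigl\{N(\lambda_n\Sigma b,\Sigma)(\mathcal C)\bigr\}\to0 .
\]
The slope therefore determines the power of both the Burden test and SKAT, and $\lambda_n^2$ acts as a multiplier of the sample size.

\begin{proposition}\label{prop:slope}
Assume Conditions~\ref{con:f} and~\ref{con:x}. If $n^{-1}\sum_iT_i^2\to1$ and $\max_iT_i^2/n\to0$ in probability, then the linear tests are valid and the slope is $n^{-1}\sum_iT_i\dl(y_i,u_i)$.
\end{proposition}

\section{The proposed method}\label{sec:method}

\subsection{Why learn the transformation from the genome?}\label{sec:why}

Let $T_i=\psi(y_i)$, where $\psi$ has mean zero and variance one. By Proposition~\ref{prop:slope} and Gaussian integration by parts, the slope is $E(\psi\dl)=E(\psi u)$. Its square is the narrow-sense heritability of $\psi(y)$. The best fixed transformation is thus the most heritable one, which is proportional to
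\[
\psi_0(y)=E(u\mid y)=E(\dl\mid y).
\]
If $y=\sigma u+\epsilon$, this is LPT. If $y=H(\sigma u+\epsilon)$ with normal $\epsilon$, it is INT.

For the example in the introduction, let $y=e^z$ with $z=\sigma u+\epsilon$ standard normal. Then LPT is $(1+z)e^{-z}$. Its squared correlation with $z$ is $1/(2e)\approx0.18$, and that of $y$ itself is $1/(e-1)\approx0.58$.

One can do better by also using a polygenic score $s=x^\top a$, where $|a|=1$. Its accuracy is $r=\theta^\top a$. Write $E_r$ for expectation when $(u,s)$ is standard bivariate normal with correlation $r$ and $y\mid u,s\sim f(\cdot\mid u)$. Define
\[
\psi_r(y,s)=E_r(\dl\mid y,s),\qquad J(r)=E_r\psi_r^2 .
\]
The function $J$ is continuous and nondecreasing on $[0,1]$, and $J(0)\ge\kappa^2>0$.

Although $\psi_r$ is defined through the unobserved liability, it satisfies
\begin{equation}\label{eq:stein}
E_r(s\psi-\partial_s\psi)=r\,E_r(\psi\psi_r)
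\end{equation}
for suitable test functions $\psi(y,s)$. Hence $r\psi_r$ minimizes $E_r(\psi^2-2s\psi+2\partial_s\psi)$, a criterion that involves only observed quantities. The unknown factor $r$ is irrelevant for testing, and the sampling error is of order $n^{-1/2}$. This suggests that any accuracy $r\gg n^{-1/2}$ is enough, even one that is useless for prediction.

\subsection{The power of the oracle}

Let $m_N=E(\theta\mid D_N)$ be the posterior mean under the true response law and architecture. Put $R_N=|m_N|$ and $\rho_N=ER_N^2$. We call a sequence $N\to\infty$ \emph{regular} if $\rho_N-\rho_{N-2}\to0$. Since $\rho_N$ is nondecreasing and at most one, these increments are small for all but a vanishing fraction of the sample sizes $N\le n$.

\begin{theorem}\label{thm:env}
Assume Conditions~\ref{con:f} and~\ref{con:x}, and let $N\le n$ be regular. Every valid test that uses the first $N$ individuals, even one that depends on $f$, $b$ and the architecture, has power at most
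\[
E\,\Phi\Bigl[\bigl\{(N/n)\,J(R_N)\,b^\top\Sigma b\bigr\}^{1/2}-z_\alpha\Bigr]+o(1).
\]
\end{theorem}

The theorem applies to all valid tests, including those built from the exact likelihood of the mixed model.

\subsection{The proposed transformation}\label{sec:alg}

Let $A_1=\{\chi=1\},A_2,\dots$ enumerate an algebra that generates the Borel sets of the trait space. For an integer $k$, let $\phi(y,s)$ be the vector of the $2k^2$ features
\[
1\{y\in A_j\}\cos(s/l),\qquad 1\{y\in A_j\}\sin(s/l),\qquad j,l\le k .
\]
Split the sample into $k$ folds of size $n/k$, discarding any remainder, and put $n_1=n-n/k$. For each fold $F$ do the following.

\begin{enumerate}
\item From the $n_1$ individuals outside $F$, compute at most $3k$ candidate weight vectors and scale them to unit length. A zero vector is replaced by any unit vector. The list always contains the two \emph{marginal scores}
\[
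Z=n_1^{-1/2}\sum_{i\notin F}\chi(y_i)x_i,\qquad W=\bigl(Z_je^{Z_j^2/8}\bigr)_{j\le M}.
\]
\item Choose the candidate $a$ that maximizes $\sum_{i\in F}\chi(y_i)x_i^\top a$, and set $s_i=x_i^\top a$ for $i\in F$.
\item With all averages taken over $F$, compute
\[
\hat c=\bigl\{\operatorname{ave}(\phi\phi^\top)+I/k\bigr\}^{-1}\operatorname{ave}(s\phi-\partial_s\phi).
\]
\item For $i\in F$, let $T_i$ be $\hat c^\top\phi(y_i,s_i)$ divided by its root mean square over $F$. If that is zero, set $T_i=1$.
\end{enumerate}

Step 4 gives $n^{-1}\sum_iT_i^2=1$ and $\max_iT_i^2\le n/k$ for every data set. So, as $k\to\infty$, the null limit $N(0,\Sigma)$ of $U$ needs only that the $g_i$ be as in Condition~\ref{con:x} and independent of $D_n$. The model for the trait and the background affects power alone.

Define $n_*=n_*(\theta)$ by
\begin{equation}\label{eq:nstar}
\sum_{j=1}^M\bigl(e^{n_*\theta_j^2}-1\bigr)=\sqrt M .
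\end{equation}
By convexity, $\log(1+\sqrt M)\le n_*\le\sqrt M$. For $K$ effects of equal size, $n_*=K\log(1+\sqrt M/K)$. For the infinitesimal architecture, $n_*/\sqrt M\to1$ in probability as $M\to\infty$.

\begin{condition}\label{con:n}
For some $\omega_n\to\infty$, we have $n\ge\omega_nn_*$ with probability tending to one. The number of folds satisfies $k\to\infty$ and $k\le\log\log\omega_n$.
\end{condition}

When $n/\sqrt M\to\infty$, the choice $\omega_n=n/\sqrt M$ works for all architectures at once. Otherwise the choice of $k$ requires a lower bound on $n/n_*$, which may diverge arbitrarily slowly.

\begin{theorem}\label{thm:fast}
Assume Conditions~\ref{con:f}--\ref{con:n}. Let $r_F=\max(0,\max_a\theta^\top a)$, where $a$ ranges over the candidates for fold $F$. The proposed transformation has slope $k^{-1}\sum_FJ(r_F)^{1/2}$.
\end{theorem}

This slope is at least $J(0)^{1/2}$. So the marginal scores alone give Burden and SKAT tests that are asymptotically at least as powerful as those based on any fixed square-integrable transformation, including the population versions of INT and LPT. With these two candidates the cost is $O(nM+nk^7)$ operations.

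\subsection{Attaining the oracle power}

To reach the bound of Theorem~\ref{thm:env}, one candidate must be as accurate as the oracle's posterior mean. We obtain it from a working Bayesian model for the coarsened trait $\bar y=(1\{y\in A_j\})_{j\le k}$.

Draw $\vartheta$ as a uniform signed permutation of a uniform element of the finite set $\mathcal N$ in Lemma~\ref{lem:net}, which depends only on $M$ and $k$. Divide the real line into $k$ intervals of equal normal probability. For each interval, independently draw a uniformly distributed probability vector on $\{0,1\}^k$. In the working model, $\bar y_i$ is drawn from the vector attached to the interval that contains $x_i^\top\vartheta$.

Let $\hat\chi_N(x)$ be the working predictive mean of $\chi(y)$ at $x$, given the first $N$ individuals outside the fold. Define
\begin{equation}\label{eq:mix}
\hat m_N=\int x\,\hat\chi_N(x)\,N(0,I_M)(dx).
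\end{equation}
The \emph{mixture scores} are the vectors $\hat m_N$ for $k$ independent uniform draws of $N$ from $\{0,\dots,n_1-1\}$.

\begin{theorem}\label{thm:main}
Assume Conditions~\ref{con:f}--\ref{con:n}, and include the mixture scores among the candidates. Let $\hat\varphi$ be the resulting linear test with weights $w\ne0$, and let $b$ be a positive multiple of $w$. For every $\delta\in(0,1)$ and every valid test $\varphi$ that uses the first $\lfloor(1-\delta)n\rfloor$ individuals,
\begin{equation}\label{eq:eff}
\liminf_{n\to\infty}\,(E_b\hat\varphi-E_b\varphi)\ge0 .
\end{equation}
The test $\varphi$ may depend on $f$, $b$ and the architecture.
\end{theorem}

The transformation does not depend on $f$, $w$, $b$ or $\delta$. Inequality~\eqref{eq:eff} says that the oracle cannot save any fixed fraction of the sample, which is the meaning of Pitman efficiency one. The comparison holds even at sample sizes where the optimal prediction accuracy jumps.

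\begin{remark}
If the architecture is a fixed list of effect sizes in random order, the oracle knows that entire list. It lacks only the positions and signs of the effects.
\end{remark}

\subsection{The threshold is sharp}

\begin{theorem}\label{thm:low}
Assume Condition~\ref{con:x}, and suppose that $n\le C_0n_*$ with probability tending to one. For every $\eta\in(0,1)$ and $w\neq0$, there are a positive multiple $b$ of $w$ and response laws $f_1,\dots,f_L$ with the following properties.

(a) Each $f_l$ satisfies Condition~\ref{con:f} with the same $\chi$, is stochastically increasing in $u$, and makes $y$ uniform on $[0,1]$ under the null.

(b) Under each $f_l$, a valid linear test that knows $l$ and uses only $\lfloor\eta n\rfloor$ individuals has limiting power at least $1-\eta$.

(c) Every test $\varphi$ that uses all $n$ individuals and has asymptotic level $\alpha$ under $f_1$ satisfies
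\[
\limsup_{n\to\infty}\ \min_{l\le L}E_{f_l,b}\,\varphi\le\alpha+\eta .
\]
This holds even if $\varphi$ depends on $b$, on the architecture and on the list $f_1,\dots,f_L$.
\end{theorem}

Consider any sequence of fixed lists of effect sizes, so that $n_*$ is not random. Theorems~\ref{thm:main} and~\ref{thm:low} show that \emph{one test can be fully efficient under every response law in Condition~\ref{con:f} if and only if $n/n_*\to\infty$.} Otherwise, along a subsequence, the worst-case efficiency is zero.

\subsection{Computation}

The mixture scores involve exponentially large sums. In the following settings they can be avoided.

\begin{theorem}\label{thm:comp}
Assume Conditions~\ref{con:f}--\ref{con:n}. Conclusion~\eqref{eq:eff} holds with the marginal scores alone if

(a) $\rho_n\to0$, as happens for the infinitesimal architecture when $n/M\to0$; or

(b) $n/M\to\infty$.

\noindent It holds with a list of candidates that does not depend on $f$ and is computable in randomized polynomial time if

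(c) the architecture is infinitesimal and $u\mapsto f(y\mid u)$ is log-concave for every $y$.
\end{theorem}

Part (c) includes the case in which $n$ is proportional to $M$. It covers an unknown increasing distortion of the liability plus an unknown log-concave error, as well as logistic, probit and Poisson traits. The analyst need not know which of these applies.

\subsection{Extensions}

Real background genotypes are discrete. The next result shows that the most heritable transformation can still be learned at the rate $\sqrt M$, provided that no single effect is large.

\begin{proposition}\label{prop:disc}
Assume Condition~\ref{con:f}. Let the coordinates of $x_i$ be independent, standardized and uniformly bounded, and let $\theta$ be a unit vector with $\max_j|\theta_j|\to0$. If $n/\sqrt M\to\infty$, then under the null, for every bounded function $\zeta$,
\[
\frac1{n(n-1)}\sum_{i\ne j}x_i^\top x_j\,\chi(y_i)\zeta(y_j)\ \to\ \kappa\,E\{\zeta(y)\psi_0(y)\}
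\]
in probability, where the limit is computed with $u\sim N(0,1)$.
\end{proposition}

These limits determine the projection of $\psi_0$ on any fixed set of bounded features, up to the positive factor $\kappa$.

\section{Discussion}\label{sec:disc}

Classical adaptive inference removes the need to know the error density, but it keeps the assumption that effects are additive on the recorded scale. In model~\eqref{eq:model}, the genome can replace that assumption as well. The sample size needed is the one at which a polygenic score becomes statistically significant. For dense effects it is of order $\sqrt M$, whereas useful prediction needs order $M$.

The results have several limitations. Theorems~\ref{thm:env}--\ref{thm:comp} use independent normal background genotypes, and Proposition~\ref{prop:disc} extends only the learning of $\psi_0$ to discrete ones. The polygenic term of a mixed model is covered, but close relatives and population structure are not. All variants are assumed to act through one liability. The level is fixed, so genome-wide significance thresholds would need a separate analysis. Finally, the choice of $k$ is an asymptotic device, and we report no numerical study.

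\section*{Supplementary materials}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

Write $\gamma$ for the standard normal law and $\|\cdot\|$ for the $L^2$ norm under the null law of $(y,u)$. Put $\tau_i=g_i^\top b/\sqrt n$ and $v=b^\top\Sigma b$. For a function $h(y,u)$, put $h_i=h(y_i,u_i)$. The constant $C$ may change from line to line.

\subsection{Preliminaries and proof of Proposition~\ref{prop:slope}}

For bounded $\zeta(y)$, Fubini's theorem shows that $E(\zeta\mid u)$ is locally absolutely continuous with derivative $E(\zeta\dl\mid u)$. Gaussian integration by parts then gives~\eqref{eq:stein} for $\psi=\zeta(y)e(s)$, whenever $e$ and $e'$ are bounded. The case $r=1$, $e=1$ gives $E(u\mid y)=E(\dl\mid y)$. Hence $J(0)\ge\kappa^2$ by the Cauchy--Schwarz inequality.

Let $\mathcal M_rG(s)=\int G(rs+\sqrt{1-r^2}\,z)\,\gamma(dz)$. This operator is a contraction of $L^1(\gamma)$. The map $r\mapsto\mathcal M_rG$ is continuous in $L^1(\gamma)$ for polynomials $G$, and therefore for all integrable $G$. For bounded $h$, put
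\[
h^{(r)}=E_r(h\mid y,s)=\frac{\mathcal M_r(hf)}{\mathcal M_rf},\qquad
J_h(r)=E_r(h^{(r)})^2=\iint\frac{\{\mathcal M_r(hf)\}^2}{\mathcal M_rf}\,d\gamma\,d\nu ,
\]
with $0/0=0$. The function $A^2/B$ is Lipschitz on $\{|A|\le CB\}$, so $J_h$ is continuous. Since $|J_h^{1/2}-J^{1/2}|\le\|h-\dl\|$, the function $J$ is continuous too. It is nondecreasing because a less accurate score is obtained from a more accurate one by adding independent noise.

\begin{lemma}\label{lem:tilt}
For bounded $h$ and $N\le n$, let $P_b^h$ have density $\prod_{i\le N}(1+\tau_ih_i)$ with respect to the null law of $\theta$ and the first $N$ individuals. For large $n$ this is a probability measure, and its total variation distance from $P_b$ is at most $\sqrt v\,\|h-\dl\|/2+o(1)$.
\end{lemma}

\begin{proof}
The first claim holds because the $\tau_i$ are independent, centered and $O(n^{-1/2})$. Next,
\[
f(y\mid u+t)^{1/2}-f(y\mid u)^{1/2}=\frac t2\int_0^1(\dl f^{1/2})(y,u+tz)\,dz .
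\]
Translation is continuous in $L^2$ on bounded ranges of $u$, and Condition~\ref{con:f} controls the tails uniformly for $|t|\le1$. So the right side is $t\dl f^{1/2}/2+o(t)$ in $L^2(\nu\times\gamma)$. Also $(1+th)^{1/2}=1+th/2+O(t^2)$. Given $\theta$, the squared $L^2$ distance between the two root densities of one individual is therefore $v\|h-\dl\|^2/(4n)+o(1/n)$, and it does not depend on $\theta$. This quantity is subadditive over individuals, and its square root bounds the total variation distance.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slope}]
Under $P_b^h$, the pair $(\theta,D_n)$ has its null law. Given this pair, the $g_i$ are independent and bounded, with mean $\Sigma bh_i/\sqrt n$ and covariance $\Sigma+O(n^{-1/2})$. By the Lindeberg--Feller theorem, $U-\Sigma b\,n^{-1}\sum_iT_ih_i$ is conditionally asymptotically $N(0,\Sigma)$. The case $b=0$ gives validity. Moreover,
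\[
\Bigl|n^{-1}\sum_iT_i(h_i-\dl_i)\Bigr|\le\|h-\dl\|+o_P(1).
\]
Apply Lemma~\ref{lem:tilt} and let $h\to\dl$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:env}}

The proof is a cavity argument. It adapts two known ideas: extra observations decorrelate a posterior \citep{montanari}, and random projections of a distribution with concentrated inner products are normal \citep{diaconis}.

\begin{lemma}\label{lem:cov}
Let $V_N=\operatorname{Cov}(\theta\mid D_N)$. Then $\kappa^2E\operatorname{tr}V_N^2\le\rho_{N+1}-\rho_N$. Consequently
\begin{equation}\label{eq:overlap}
E(\theta^\top m_N-R_N^2)^2\le\kappa^{-1}(\rho_{N+1}-\rho_N)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\xi=\chi(y_{N+1})x_{N+1}$. Then $E(\xi\mid\theta,D_N)=\kappa\theta$ and $E(\xi\xi^\top\mid D_N)=I$. Hence
\[
\kappa E\operatorname{tr}V_N^2=E\{(\theta-m_N)^\top V_N\xi\}=E\{(m_{N+1}-m_N)^\top V_N\xi\}
\le\{(\rho_{N+1}-\rho_N)\,E\operatorname{tr}V_N^2\}^{1/2}.
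\]
The left side of~\eqref{eq:overlap} equals $E(m_N^\top V_Nm_N)$, which is at most $(E\operatorname{tr}V_N^2)^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:cav}
Let $N$ be regular, let $h$ be bounded, and put $S_i=E(h_i\mid D_N)$. Then
\[
E|\operatorname{Cov}(h_1,h_2\mid D_N)|\to0,\qquad N^{-1}\sum_{i\le N}S_i^2=J_h(R_N)+o_P(1).
\]
\end{lemma}

\begin{proof}
Leave out individuals $1$ and $2$. Let $\langle\cdot\rangle$, $m$ and $V$ denote the posterior expectation, mean and covariance given the other $N-2$. Write $m=ra$ with $r\ge0$ and $|a|=1$, and put $s_i=x_i^\top a$. For independent posterior draws $\theta$ and $\theta'$, both $\theta^\top m$ and $\theta^\top\theta'$ have mean $r^2$. Their variances are $m^\top Vm$ and $2m^\top Vm+\operatorname{tr}V^2$, which tend to zero in mean by Lemma~\ref{lem:cov}.

For a function $G$ on $\mathbb R^2$, put
\[
\Delta G=\langle G(x_1^\top\theta,x_2^\top\theta)\rangle-(\mathcal M_r\otimes\mathcal M_r)G(s_1,s_2).
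\]
If $G$ is a normalized product of Hermite polynomials of total degree $j$, integration over $x_1$ and $x_2$ gives
\[
E(\Delta G)^2=E\bigl\{\langle(\theta^\top\theta')^j\rangle-2\langle(\theta^\top m)^j\rangle+r^{2j}\bigr\}\to0 .
\]
For every $G$ we have $E|\Delta G|\le2\int|G|\,d\gamma^2$. By density of polynomials, $E|\Delta G|\to0$ for all $G\in L^1(\gamma^2)$.

Apply this to $G=\prod_{i=1}^2e_i(y_i,u_i)f(y_i\mid u_i)$, where $y_1,y_2$ are fixed and each $e_i$ is $1$ or $h$. Call the two terms of $\Delta G$ by $A$ and $A'$, and by $B$ and $B'$ when $e_1=e_2=1$. Dominated convergence gives
\[
E\iint(|A-A'|+|B-B'|)\,d\nu^2\to0 .
\]
Here $B$ is the predictive density of $(y_1,y_2)$ and $A/B=E(e_1e_2\mid D_N)$. Also $|A/B-A'/B'|B\le|A-A'|+C|B-B'|$. It follows that
\[
E(e_1e_2\mid D_N)-e_1^{(r)}(y_1,s_1)\,e_2^{(r)}(y_2,s_2)\to0\quad\text{in }L^1 .
\]
This proves the first claim, and shows that $S_i=h^{(r)}(y_i,s_i)+o_P(1)$ for $i=1,2$.

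By exchangeability, the mean square of $N^{-1}\sum_iS_i^2-J_h(R_N)$ is $E\prod_{i=1}^2\{S_i^2-J_h(R_N)\}+O(1/N)$. With error $o(1)$ we may replace $S_i$ by $h^{(r)}(y_i,s_i)$, then $R_N$ by $r$ using regularity, and then the density $B$ by $B'$. After these replacements the two factors are independent and centered given the other $N-2$ individuals. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:env}]
Fix a bounded $h$, and now let $\langle\cdot\rangle$ denote posterior expectation given $D_N$. Under $P_b^h$, the observed data have density $L=\langle\prod_i(1+\tau_ih_i)\rangle$ with respect to the null. Put $\tilde L=\prod_i(1+\tau_iS_i)$. With $h_i'$ evaluated at a second posterior draw, integration over the $g_i$ gives
\[
E\{(L-\tilde L)^2\mid D_N\}=\Bigl\langle\prod_i\Bigl(1+\frac{vh_ih_i'}n\Bigr)-2\prod_i\Bigl(1+\frac{vh_iS_i}n\Bigr)+\prod_i\Bigl(1+\frac{vS_i^2}n\Bigr)\Bigr\rangle .
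\]
Each product is within $O(1/n)$ of the exponential of the corresponding sum, and these sums are bounded. Their differences are combinations of $n^{-1}\sum_i(h_i-S_i)S_i$ and $n^{-1}\sum_i(h_i'-S_i)h_i$. Both have posterior second moment at most $Cn^{-2}\sum_{i,j}|\operatorname{Cov}(h_i,h_j\mid D_N)|$. Lemma~\ref{lem:cav} therefore gives $E(L-\tilde L)^2\to0$.

Given $D_N$, the variable $\log\tilde L$ is asymptotically $N(-\sigma^2/2,\sigma^2)$ under the null, where
\[
\sigma^2=vn^{-1}\sum_iS_i^2=v(N/n)J_h(R_N)+o_P(1).
\]
By the Neyman--Pearson lemma, applied conditionally on $D_N$, a valid test satisfies $E(\varphi\tilde L\mid D_N)\le\Phi(\sigma-z_\alpha)+o_P(1)$. Take expectations, use Lemma~\ref{lem:tilt}, and let $h\to\dl$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fast}}

\begin{lemma}\label{lem:inst}
Let $t=(\log\omega_n)^{1/3}$. For any one fold, $\theta^\top W/|W|\ge t/(2\sqrt n)$ with probability tending to one.
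\end{lemma}

\begin{proof}
Fix $\theta$ with $n\ge\omega_nn_*$. After changing signs we may assume that all $\theta_j\ge0$.

The projection of $Z$ on $\theta^\perp$ is standard normal and independent of $\theta^\top Z=n_1^{-1/2}\sum_i\chi(y_i)u_i$. These summands have a density. By the central limit theorem in total variation for such summands \citep{prokhorov}, the law of $\theta^\top Z-\kappa\sqrt{n_1}$ converges in total variation to $N(0,1-\kappa^2)$. Since $\kappa^2\le2/\pi$, the limiting density is at most twice the standard normal density. It therefore suffices to prove the claim when $Z\sim N(\mu,I)$ with $\mu=\kappa\sqrt{n_1}\,\theta$.

Let $\Lambda=\{j:\mu_j>t\}$. Let $H_1$ and $H_0$ be the sums of $\mu_j^2e^{\mu_j^2/32}$ over $\Lambda$ and over its complement. By $ze^z\ge e^z-1$, convexity and~\eqref{eq:nstar}, for large $n$,
\[
H_0+H_1\ge32\sum_j(e^{\mu_j^2/32}-1)\ge\kappa^2\omega_n\sqrt M/2 .
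\]
Write $W=W^++W^0$, where $W_j^+=W_j1\{j\in\Lambda,\,Z_j>0\}$. We bound three contributions to $\mu^\top W$.

(i) For $j\notin\Lambda$, direct integration gives $EW_j^2\le Ce^{t^2}$. The function $ze^{z^2/8}$ is odd with derivative at least one, so $EW_j\ge\mu_j$. Hence
\[
\sum_{j\notin\Lambda}\mu_jW_j\ge e^{-t^2/32}H_0-O_P(te^{t^2/2}\sqrt M).
\]

(ii) For $j\in\Lambda$, the density of $Z_j$ on the negative axis is at most $e^{-\mu_j^2/2}$ times the standard normal density. Thus $E|W_j^0|+E|W_j^0|^2\le Ce^{-\mu_j^2/2}$. It follows that $\sum_{j\in\Lambda}\mu_j|W_j^0|=o_P(1)H_1$. Together with (i), it also follows that $|W^0|=O_P(e^{t^2/2}\sqrt M)$.

(iii) We always have $\mu^\top W^+\ge t|W^+|$. We also have
\[
\mu^\top W^+\ge\frac12\sum_{j\in\Lambda}\mu_j^2e^{\mu_j^2/32}1\{Z_j\ge\mu_j/2\}.
\]
By Markov's inequality for the omitted terms, this is at least $H_1/4$ with probability at least $1-2\Phi(-t/2)$.

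Use each bound in (iii) for half of $\mu^\top W^+$, and note that $e^{t^2}=\omega_n^{o(1)}$. With probability tending to one,
\[
\mu^\top W\ge\frac t2|W^+|+\omega_n^{1/2}\sqrt M\ge\frac t2|W| .
\]
The claim follows because $\kappa\sqrt{n_1}\le\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
\emph{Approximation.} Put $\Gamma_r=E_r\phi\phi^\top$, $d_r=E_r\phi\dl$ and $c_r=(\Gamma_r+I/k)^{-1}d_r$. The vector $c_r$ minimizes $E_r(c^\top\phi-\psi_r)^2+|c|^2/k$. The minimum equals $J(r)-c_r^\top d_r$, which is continuous in $r$ and nonincreasing in $k$.

The features for all $k$ together span a dense subspace of $L^2$. Indeed, if $G(y,s)$ is orthogonal to all of them, the entire function $z\mapsto E_r(G1_{A_j}e^{izs})$ vanishes at every $1/l$. It then vanishes identically for each $j$, which forces $G=0$. So the minimum tends to zero for each $r$, and Dini's theorem gives
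\begin{equation}\label{eq:dini}
\sup_{0\le r\le1}E_r(c_r^\top\phi-\psi_r)^2\to0\qquad(k\to\infty).
\end{equation}

\emph{Estimation.} Fix a fold $F$, and condition on $\theta$ and the candidates. The individuals in $F$ are then i.i.d. For a candidate of accuracy $r$, the averages of
\[
\chi s,\qquad \phi\phi^\top,\qquad s\phi-\partial_s\phi,\qquad \phi\dl
\]
have means $\kappa r$, $\Gamma_r$, $rd_r$ and $d_r$, the third by~\eqref{eq:stein}. Each entry has variance at most $Ck/n$. All these errors are therefore $O_P(k^C/\sqrt n)$, simultaneously over entries and candidates.

In particular, the selected candidate has accuracy $r\ge r_F-O_P(k^C/\sqrt n)$ when $r_F>0$. Condition~\ref{con:n} gives $k^C/t\to0$ for every $C$. So Lemma~\ref{lem:inst} shows that $r\ge t/(4\sqrt n)$ with probability tending to one, and $r=r_F+o_P(1)$. The matrix inverses in $\hat c$ and $c_r$ have norm at most $k$, whence $|\hat c/r-c_r|=O_P(k^C/t)$. With~\eqref{eq:dini}, this yields
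\[
\operatorname{ave}\{(\hat c^\top\phi/r)^2\}=J(r)+o_P(1),\qquad
\operatorname{ave}\{(\hat c^\top\phi/r)\dl\}=J(r)+o_P(1).
\]
Since $J\ge\kappa^2$, we conclude that $\operatorname{ave}(T_i\dl_i)-J(r_F)^{1/2}\to0$ in probability.

The convergence also holds in $L^1$, because $|\operatorname{ave}(T_i\dl_i)|^2\le\operatorname{ave}(\dl_i^2)$. All bounds are the same for every fold. Average over the folds and apply Proposition~\ref{prop:slope}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}

\begin{lemma}\label{lem:net}
For $k\ge2$ there is a set $\mathcal N$ of unit vectors, with $\log|\mathcal N|\le Ck^2\log(2M)$, such that every unit vector is within $3k^{-1/2}$ of a signed permutation of an element of $\mathcal N$.
\end{lemma}

\begin{proof}
Let $\theta_1\ge\dots\ge\theta_M\ge0$, and set $\theta_j=0$ for $j>M$. Group the indices $j\le M$ by the integer part of $\log j/\log(1+1/k)$. There are $d\le1+2k\log M$ groups. Let $\theta'$ replace each entry by the smallest entry of its group, so that $\theta_j\ge\theta_j'\ge\theta_{j+\lfloor j/k\rfloor}$.

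The map $j\mapsto j+\lfloor j/k\rfloor$ misses only the indices $l(k+1)-1$, $l\ge1$, and these are at least $lk$. Hence
\[
|\theta-\theta'|^2\le1-|\theta'|^2\le\sum_{l\ge1}\theta_{lk}^2\le1/k .
\]
Take for $\mathcal N$ a $k^{-1/2}$-net, of size at most $(3\sqrt k)^d$, of the unit vectors that are constant on groups.
\end{proof}

The next lemma uses the standard relation between the code length of a Bayesian mixture and its cumulative predictive risk \citep{yang}. In it, the individuals outside a fold are numbered $1,\dots,n_1$.

\begin{lemma}\label{lem:mix}
$\sum_{N<n_1}E|\hat m_N-\kappa m_N|^2=o(n)$.
\end{lemma}

\begin{proof}
Let $p_N$ be the true conditional law of $\bar y_{N+1}$ given $(D_N,x_{N+1})$, and let $q_N$ be the working predictive law. If $p_N$ is used in~\eqref{eq:mix}, the result is $\kappa m_N$. The inequalities of Bessel and Pinsker therefore give
\[
E|\hat m_N-\kappa m_N|^2\le2E\,\KL(p_N\|q_N).
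\]
Write $H$ for entropy and $I(\cdot\,;\cdot)$ for mutual information, and put $H_N=H(\bar y_{N+1}\mid D_N,x_{N+1})$. Let $P$ and $Q$ be the true and working laws of $\bar Y=(\bar y_i)_{i\le n_1}$ given $X=(x_i)_{i\le n_1}$. Then
\begin{equation}\label{eq:chain}
\sum_{N<n_1}E\,\KL(p_N\|q_N)=\Bigl\{H(\bar Y\mid X)-\sum_{N<n_1}H_N\Bigr\}+E\,\KL(P\|Q).
\end{equation}
The Gaussian logarithmic Sobolev inequality, applied to $u\mapsto f(y\mid u)$ and integrated over $y$, gives $I(u;y)\le J(1)/2<\infty$.

\emph{The cost of coarsening.} We have $H(\bar Y\mid X)\le n_1H(\bar y\mid u)+I(\theta;D_{n_1})$. By the chain rule, $I(\theta;D_{n_1})$ is the sum over $N$ of
\[
I(\theta;y_{N+1}\mid D_N,x_{N+1})\le H_N-H(\bar y\mid u)+I(u;y\mid\bar y).
\]
The inequality follows by revealing $\bar y_{N+1}$ first, and using that $y_{N+1}$ depends on $(\theta,D_N,x_{N+1})$ only through $u_{N+1}$. So the term in braces in~\eqref{eq:chain} is at most $n_1\{I(u;y)-I(u;\bar y)\}$.

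\emph{The cost of the working model.} By convexity of $\KL$ we may condition on the list of absolute effect sizes. Then $\theta$ is a uniform signed permutation of a fixed vector. Let $\vartheta$ be the same signed permutation of the nearby element of $\mathcal N$, so that $\theta^\top\vartheta\ge1-5/k$. Let $\bar u$ be the interval that contains $x^\top\vartheta$.

Let $Q_0$ be the working model with this element of $\mathcal N$, and with the probability vectors fixed at the law of $\bar y$ given $\bar u$. Joint convexity of $\KL$ gives
\[
E\,\KL(P\|Q_0)\le n_1\{I(u;\bar y)-I(\bar u;\bar y)\}.
\]
Under a uniform prior on $2^k$ symbols, all count vectors are equally likely, and there are at most $(n+1)^{2^k}$ of them. Hence $Q\ge|\mathcal N|^{-1}(n+1)^{-k2^k}Q_0$ pointwise. The logarithm of this factor is $o(n)$, because $n\ge\omega_n\log(1+\sqrt M)$ and $k\le\log\log\omega_n$.

Altogether,~\eqref{eq:chain} is at most $n_1\{I(u;y)-\inf I(\bar u;\bar y)\}+o(n)$, where the infimum is over correlations $\theta^\top\vartheta\ge1-5/k$. Along any sequence of such correlations, the median of the interval $\bar u$ converges to $u$ in probability. Mutual information is lower semicontinuous, so for each fixed $j$,
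\[
\liminf I(\bar u;\bar y)\ge I\{u;1_{A_1}(y),\dots,1_{A_j}(y)\}.
\]
The right side increases to $I(u;y)$ as $j\to\infty$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The range $[(1-\delta)n,(1-\delta/2)n]$ contains at least $\delta k/2-2$ disjoint stretches of $n/k$ consecutive increments of $\rho_N$. We can therefore choose $N_0$ in this range with $\rho_{N_0}-\rho_{N_0-n/k}\to0$. In particular $N_0$ is regular, and Theorem~\ref{thm:env} gives
\[
E_b\varphi\le E\,\Phi[\{vJ(R_{N_0})\}^{1/2}-z_\alpha]+o(1).
\]
The function $J$ is monotone and uniformly continuous. By Theorem~\ref{thm:fast}, it is thus enough to prove that, uniformly over folds,
\begin{equation}\label{eq:goal}
E(R_{N_0}-r_F)_+\to0 .
\end{equation}

Fix $F$, and let $m^\circ$ be the posterior mean given the individuals in $\{1,\dots,N_0\}\setminus F$. By the choice of $N_0$, the vectors $m^\circ$, $m_{N_0-1}$ and $m_{N_0}$ differ by $o_P(1)$. Inequality~\eqref{eq:overlap} at $N_0-1$ then gives
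\begin{equation}\label{eq:circ}
\theta^\top m^\circ=|m^\circ|^2+o_P(1),\qquad |m^\circ|=R_{N_0}+o_P(1).
\end{equation}

For large $n$ the range $[N_0,n_1)$ has length at least $\delta n/4$. With probability tending to one, some draw $N$ falls in it. The first such draw is uniform on the range and independent of the data. Let $m'$ be the posterior mean given the first $N$ individuals outside $F$. Averaging~\eqref{eq:overlap} and Lemma~\ref{lem:mix} over $N$ gives
\[
\theta^\top m'=|m'|^2+o_P(1),\qquad \hat m_N=\kappa m'+o_P(1).
\]
These $N$ individuals include those that determine $m^\circ$. Taking conditional expectations in~\eqref{eq:circ} gives $m'^\top m^\circ=|m^\circ|^2+o_P(1)$.

Fix $\varepsilon>0$. On the event $R_{N_0}>\varepsilon$, the Cauchy--Schwarz inequality now gives $|m'|\ge R_{N_0}-o_P(1)$, and so
\[
r_F\ge\theta^\top\hat m_N/|\hat m_N|=|m'|+o_P(1)\ge R_{N_0}-o_P(1).
\]
Outside that event, $R_{N_0}-r_F\le\varepsilon$. This proves~\eqref{eq:goal}.
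\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}

Conditioning on an invariant event of probability tending to one, we may assume that $t=n/C_0\le n_*$ almost surely. Let $\theta$ and $\theta'$ be independent draws from the architecture. Put $a_j=e^{t\theta_j^2}-1$, and define $a_j'$ likewise. The averages $\bar a$ and $\bar a'$ are at most $M^{-1/2}$ by~\eqref{eq:nstar}.

Comparison of power series gives $\cosh(t\theta_i\theta_j')\le1+a_ia_j'$. Condition on the two lists of effect sizes, and average over the signs and a uniform permutation $\pi$. With $e_j$ the elementary symmetric polynomials, Maclaurin's inequality gives
\[
Ee^{t\theta^\top\theta'}\le E_\pi\prod_j(1+a_ja'_{\pi(j)})=\sum_{j=0}^M\frac{e_j(a)e_j(a')}{\binom Mj}\le(1+\bar a\bar a')^M\le e .
\]
By symmetry, $Ee^{t|\theta^\top\theta'|}\le2e$.

For $0<\varepsilon\le1/2$ and $y\in[0,1]$, put $\zeta_l(y)=-\sin\{2\pi(2l-1)y\}$ and
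\[
f_l(y\mid u)=1+\varepsilon\zeta_l(y)\tanh u .
\]
We have $\int_0^y\zeta_l\le0$, with strict inequality at $y=1/2$. This gives (a) with $\chi=\operatorname{sign}(y-1/2)$.

Let $P_{l,b}$ be the law of the data under $f_l$. Let $P'_{l,b}$ be the law obtained on replacing $\tanh(u_i+\tau_i)$ by $\mu(\tau_i)$, where $\mu(\tau)=\int\tanh(u+\tau)\,\gamma(du)$. The second moment of $dP_{l,b}/dP'_{l,b}$ under $P'_{l,b}$ is $E\{1+K(\theta^\top\theta')\}^n$, where
\[
K(r)=E_\tau\Bigl[\operatorname{Cov}\{\tanh(u+\tau),\tanh(u'+\tau)\mid\tau\}\int_0^1\frac{\varepsilon^2\zeta_l^2}{1+\varepsilon\zeta_l\mu(\tau)}\,dy\Bigr]
\]
and $u,u'$ are standard normal with correlation $r$. The Hermite expansion bounds the absolute covariance by $|r|$, so $|K(r)|\le\varepsilon^2|r|$. If $C_0\varepsilon^2\le1$, Jensen's inequality bounds the second moment by $(2e)^{C_0\varepsilon^2}$. Choose $\varepsilon$ so small that $P_{l,b}$ and $P'_{l,b}$ are within $\eta/3$ in total variation for all $l$ and $b$.

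Under $f_l$, the transformation $\sqrt2\,\zeta_l$ has slope $\varepsilon E(u\tanh u)/\sqrt2$, which is positive and free of $l$. Choose $b$ so large that (b) holds.

The law $P'_{l,0}=P_0'$ does not depend on $l$. The $\zeta_l$ are centered and orthogonal, and $|\mu(\tau)|\le|\tau|$. The chi-squared divergence of $L^{-1}\sum_lP'_{l,b}$ from $P_0'$ is therefore
\[
L^{-1}\bigl[\{1+\varepsilon^2E\mu(\tau)^2/2\}^n-1\bigr]\le L^{-1}e^{\varepsilon^2v/2}.
\]
Choose $L$ so large that these two laws are within $\eta/3$ in total variation. Then $L^{-1}\sum_lP_{l,b}$ is within $\eta$ of $P_{1,0}$, which proves (c). \qed

\subsection{Proof of Theorem~\ref{thm:comp}}

In each case it suffices to verify~\eqref{eq:goal}.

(a) Here $ER_{N_0}^2\le\rho_n\to0$. For the infinitesimal architecture, $Ee^{z^\top\theta}\le e^{|z|^2/(2M)}$ for all $z$. The variational formula for relative entropy, with $z=Mm_n$, gives $M\rho_n/2\le I(\theta;D_n)\le nI(u;y)$. So $\rho_n\le J(1)n/M$.

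(b) Since $E|Z/\sqrt{n_1}-\kappa\theta|^2\le M/n_1\to0$, we have $r_F\to1$ in probability.

(c) Consider the functions $h(y,u)$ that depend on $y$ through finitely many of the $1_{A_j}$, and are nonincreasing, bounded, continuous and piecewise linear in $u$, with finitely many rational knots and rational values there. List them as $h^{[1]},h^{[2]},\dots$, with repetitions, so that $h^{[l]}$ has description length and Lipschitz constant $O(l)$.

Their $L^2$ closure contains $\dl$. To see this, extend the nonincreasing function $\dl(y,\cdot)$ by $\pm\infty$ outside the support, truncate it, and interpolate it on a fine grid. Then approximate the vector of grid values by a simple function of $y$ with values in the cone of nonincreasing vectors.

For $h=h^{[1]},\dots,h^{[k]}$, add to the candidates the mean $m_h$ of
\[
\pi_h(d\vartheta)\propto\exp\Bigl\{-\frac M2|\vartheta|^2+\sum_{i\notin F}\int_0^{x_i^\top\vartheta}h(y_i,z)\,dz\Bigr\}d\vartheta .
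\]
This law is $M$-strongly log-concave, and its log density has a Lipschitz gradient. For such laws the Langevin algorithm reaches Wasserstein error $1/n$ in a number of steps polynomial in $n$, the dimension and the condition number \citep{durmus}. Averaging independent runs computes $m_h$ to within $o_P(1)$ in polynomial time.

By (b) and a subsequence argument, we may assume that $n\le CM$. Consider first the auxiliary model in which $\theta\sim N(0,I/M)$. Let $\pi$ be its posterior given the individuals outside $F$, with mean $m$, and let $X$ be their genotype matrix. The transport and logarithmic Sobolev inequalities for the $M$-strongly log-concave law $\pi_h$ \citep{bakry} give
\[
|m-m_h|^2\le M^{-2}\int\Bigl|\nabla\log\frac{d\pi}{d\pi_h}\Bigr|^2d\pi
\le\frac{\|X\|_{\rm op}^2}{M^2}\sum_{i\notin F}\int(\dl-h)^2(y_i,x_i^\top\vartheta)\,\pi(d\vartheta).
\]
We have $\|X\|_{\rm op}^2=O_P(M)$. In the auxiliary model the law of $u_i$ converges to $\gamma$ in total variation, with bounded exponential moments. So the last sum has mean $n_1\{\|\dl-h\|^2+o(1)\}$. Hence $|m-m_h|\to0$ in probability for a suitable sequence $h=h^{[l_n]}$ with $l_n\le k$.

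The posterior $\pi$ is also $M$-strongly log-concave, so its covariance is at most $I/M$. Thus $\theta^\top a=m^\top a+o_P(1)$ for every unit vector $a$ computed from the individuals outside $F$. Moreover $m^\top m_h/|m_h|\ge|m|-2|m-m_h|$. For any such $a$ we obtain
\begin{equation}\label{eq:aux}
\theta^\top m_h/|m_h|\ge\theta^\top a-o_P(1).
\end{equation}
The same holds with $\theta/|\theta|$ in place of $\theta$, and with the computed approximation in place of $m_h$.

It remains to transfer~\eqref{eq:aux} to the infinitesimal architecture. For small $\varepsilon>0$, the event $\bigl||\theta|-1\bigr|\le\varepsilon/\sqrt M$ has auxiliary probability at least $\varepsilon/C$. Given this event, the law of $(\theta/|\theta|,D_n)$ is within $C\varepsilon$ of the infinitesimal model in total variation. This is because Condition~\ref{con:f} bounds the squared Hellinger distance per individual by $C(|\theta|-1)^2$. So events whose auxiliary probability tends to zero also have vanishing probability in the infinitesimal model. Taking $a=m^\circ/|m^\circ|$ in~\eqref{eq:aux} and using~\eqref{eq:circ} gives~\eqref{eq:goal}. \qed

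\subsection{Proof of Proposition~\ref{prop:disc}}

For smooth compactly supported $G$, Taylor expansion in $x_j$ gives $E\{x_jG(u)\}=\theta_jEG'(u)+O(\theta_j^2)$. Since $u$ is asymptotically standard normal, $E\{xG(u)\}=\theta\int zG(z)\,\gamma(dz)+o(1)$ in Euclidean norm. By Bessel's inequality and approximation in $L^2(\gamma)$, this extends to bounded continuous $G$. It therefore applies to $E(\chi\mid u)$ and $E(\zeta\mid u)$.

The mean of the statistic is $E\{x\chi(y)\}^\top E\{x\zeta(y)\}$, which thus converges to the stated limit. Its kernel has second moment $O(M)$, and its two first-order projections have bounded variance. Its variance is therefore $O(1/n+M/n^2)\to0$. \qed

\end{document}
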